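# A Connectivity Threshold for Pivot Movement under Overlapping Existential Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An existential constraint requires each of $k$ clusters to contain at least $c$ objects of a given pivot set. Tung, Han, Lakshmanan and Ng cluster under one such constraint by moving pivots one at a time. We ask how large $m$ overlapping pivot sets must be for such moves to connect all valid clusterings. For even $k$ and even $m\ge 5000$ the answer is exact: more than $(m+2)kc/4$ objects per set always suffice, and $(m+2)kc/4$ do not. By contrast, $O(kc\log m)$ objects per set already guarantee that a valid clustering exists. For all $m,k\ge2$ we locate the threshold in an interval of length $9kc$. Above this interval, any two valid clusterings of $n$ objects are joined by at most $2n$ moves, found in polynomial time. For fixed $k$ and $c$, reachability is PSPACE-complete at a $1-o(1)$ fraction of the threshold.

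## 1 Introduction

Tung, Han, Lakshmanan and Ng [THLN01] treat constrained clustering as a walk in the *clustering locality graph*. Its nodes are clusterings, its edges move one pivot, and the walk uses only nodes that satisfy the constraint. They observe that a nearly unsatisfiable constraint can block the walk, and they leave overlapping pivot sets for future work. We study how much room such a walk needs when the pivot sets overlap.

**Valid Clusterings:** We are given a set $D$ of $n$ objects, an integer $k\ge2$, pivot sets $W_1,\dots,W_m\subseteq D$, and positive integer *demands* $c_1,\dots,c_m$. A *clustering* is an ordered partition $(Cl_1,\dots,Cl_k)$ of $D$. It is *valid* if $|Cl_a\cap W_i|\ge c_i$ for all $a$ and $i$.

**Pivot Reachability (PR):** A *move* transfers one object to another cluster. Given two valid clusterings, decide whether they are *connected*, that is, joined by a sequence of moves through valid clusterings.

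**The Connectivity Threshold:** Let $\theta(m,k,c)$ be the largest $s$ for which some instance, with all demands equal to $c$ and all $|W_i|\ge s$, has two valid clusterings that are not connected.

For one constraint, a single spare pivot lets any two pivots trade places, and $\theta(1,k,c)=kc$. With overlap, constraints that are easy to satisfy can still block every move. Put
$$\lambda_m=\frac{\lfloor (m+1)^2/4\rfloor}{m},\qquad \kappa_k=\frac{\lfloor k^2/4\rfloor}{k}.$$
Thus $\lambda_1,\lambda_2,\ldots=1,1,\frac43,\frac32,\frac95,\ldots$, and $\frac{m+2}4\le\lambda_m\le\frac{m+3}4$. We prove the following.

1. If $m\ge5000$, then $\theta(m,k,c)\le\lambda_mkc$. Equality holds if, in addition, $m$ and $k$ are both even or $m$ divides $k$.
2. There is an absolute constant $A$ such that $\theta(m,k,c)\le\lambda_mkc+A$ for all $m,k,c$. The coefficient $\lambda_m$ is best possible for every $m$.
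3. For all $m,k\ge2$, we have $\kappa_kmc\le\theta(m,k,c)<\kappa_kmc+9kc$. For unequal demands, $|W_i|\ge(m/4+9)kc_i$ suffices for connectivity. Both of these upper bounds come with paths of at most $2n$ moves.
4. For fixed $k$, $c$ and $0<\varepsilon<1$, PR is PSPACE-complete even when all $|W_i|\ge\kappa_k(m-m^\varepsilon)c$.

These results concern which clusterings can be reached. We do not require the dispersion to decrease along a path.

Section 2 fixes terminology and Section 3 discusses earlier work. Section 4 studies clusterings in which nothing can move. Section 5 proves the upper bounds, and Section 6 proves hardness. Section 7 considers deadlock resolution and summation constraints, and Section 8 concludes.

## 2 Covers and Certificates

Write $[m]=\{1,\dots,m\}$. The *type* of an object $x$ is $\{i:x\in W_i\}$, and its *weight* $w(x)$ is the size of its type. For $X\subseteq D$ and $R\subseteq[m]$, put
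$$X(i)=|X\cap W_i|,\qquad X(R)=\sum_{i\in R}X(i),\qquad w(X)=X([m])=\sum_{x\in X}w(x).$$

**Definition 1 (Covers).** A set $X$ is an *$R$-cover* if $X(i)\ge c_i$ for all $i\in R$. A *cover* is an $[m]$-cover. For an object $x$ of a cover $X$, let $\mathit{tight}(x)$ be the set of those $i$ in the type of $x$ with $X(i)=c_i$. □

**Definition 2 (Certificates).** A *certificate* is a tuple $(X_1,\dots,X_k)$ of disjoint covers. Its *pool* is $P=D\setminus\bigcup_aX_a$. It *certifies* every clustering with $X_a\subseteq Cl_a$ for all $a$. □

Pool objects can move freely, so the clusterings certified by one certificate all lie in the same connected component. We say that the certificate belongs to this component.

An *exchange* replaces a certificate $(X_a)$ by a certificate $(X'_a)$ with $X'_a\subseteq X_a\cup P$ for all $a$. The sets $X_a\cup X'_a$ are then disjoint, so some clustering is certified by both. Hence exchanges do not change the component.

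**Definition 3 (Critical Sets).** A set $X$ is *$R$-critical* if every object of $X$ whose type meets $R$ lies in some $W_j$ with $j\in R$ and $X(j)\le c_j$. □

Every inclusion-minimal $R$-cover is $R$-critical.

## 3 Related Work

Existential constraints, the locality graph and deadlock cycles come from [THLN01]. Overlapping groups reappear in fair clustering [BCFN19], where the goal is to approximate the optimal cost.

For $c=1$, a valid clustering is a polychromatic coloring of the hypergraph with edges $W_i$. The existence of such colorings is well studied, and random coloring shows that a logarithmic factor of slack is enough [FHKS02, BPRS13]. Lemma 3 below is a version of that argument.

The closest connectivity results concern transversals. Buys, Kang and Ozeki [BKO24] show that independent transversals are connected once the block size exceeds Haxell's existence bound by one. Wdowinski [Wdo25] proves a general Hall theorem for reconfiguration, in which one unit of excess turns existence into connectivity. The direct way to use it here is to assign a separate object to each of the $mkc$ units of demand. Since the pivot sets may coincide, this requires $|W_i|>mkc$, asymptotically at least four times the threshold. Our problem also behaves differently from theirs: connectivity needs a slack factor linear in $m$, while existence needs only a logarithmic one.

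We use several known ideas. Routing through a random intermediate node goes back to Valiant [Val82]. Lemma 5 adapts the finiteness argument of Santos and Sturmfels [SS03]. The inequality $\langle g,\mathbf 1-g\rangle\le k/4$ in Lemma 1, and the expression $\lfloor k^2/4\rfloor/k$, also occur in the study of simple games [HKKPP20]. Our hardness proof starts from a theorem of Gopalan et al. [GKMP09].

## 4 Frozen Clusterings

A valid clustering is *frozen* if every move makes it invalid. It is then not connected to the valid clustering obtained by interchanging two of its clusters.

**Theorem 1.** *Let all demands equal $c$.*

*(a) If $m$ and $k$ are both even, or $m$ divides $k$, some instance with all $|W_i|=\lambda_mkc$ has a frozen clustering.*

*(b) For all $m,k\ge2$, some instance with all $|W_i|\ge\kappa_kmc$ has a frozen clustering.*

**Proof:** Take nonempty sets $T_1,\dots,T_k\subseteq[m]$. For each $i\in T_a$, give cluster $a$ exactly $c$ objects of type $\{i\}\cup([m]\setminus T_a)$. Then $Cl_a(i)=c$ for $i\in T_a$, and $Cl_a(i)=c|T_a|$ otherwise. This clustering is valid and frozen.

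For (a), let $t=\lceil m/2\rceil$, so that $m$ divides $kt$. Write the list $1,\dots,m$ out $kt/m$ times and cut the result into $k$ consecutive blocks $T_a$ of length $t$. Then
$$|W_i|=c\,\frac{kt}m+ct\Big(k-\frac{kt}m\Big)=kc\,\frac{t(m+1-t)}m=\lambda_mkc .$$

For (b), let $h=\lfloor k/2\rfloor$ and $h'=\lceil k/2\rceil$. Partition $[m]$ into sets $T,T'$ of sizes $\lfloor mh'/k\rfloor$ and $\lceil mh/k\rceil$. Use $T$ for $h$ clusters and $T'$ for the others. Each $|W_i|$ equals $c(h+h'|T'|)$ or $c(h'+h|T|)$, and both are at least $cmhh'/k=\kappa_kmc$. □

The next lemma bounds the pivot sets of any frozen clustering. We state it for a subset of the constraints, as Section 5 requires.

**Lemma 1.** *Let $|R|=r\ge1$, and let $X_1,\dots,X_k$ be $R$-critical.*

*(a) Some $i\in R$ has $\sum_aX_a(i)\le(r+3)kc_i/4$.*

*(b) If all demands equal $c$, then $X_a(R)\le r\lambda_rc$ for every $a$.*

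*(c) If all demands equal $c$, then some $i\in R$ has $\sum_aX_a(i)\le(\kappa_kr+k)c$.*

**Proof:** Let $T_a=\{j\in R:X_a(j)\le c_j\}$. Criticality gives
$$X_a(i)\le c_i\quad(i\in T_a),\qquad X_a(i)\le\sum_{j\in T_a}c_j\quad(i\in R\setminus T_a).\tag{1}$$

(a) Fix $a$. Let $t=|T_a|$, $p^2=\sum_{T_a}c_i^2$, $q^2=\sum_{R\setminus T_a}c_i^2$ and $\mu=(r+3)/4$. By (1) and Cauchy–Schwarz,
$$\sum_{i\in R}c_iX_a(i)\le p^2+\sqrt{t(r-t)}\,pq\le\mu(p^2+q^2).$$
The last step follows from the AM–GM inequality, since $t(r-t)\le\lfloor r^2/4\rfloor\le4\mu(\mu-1)$. Summing over $a$ gives $\sum_{i\in R}c_i\sum_aX_a(i)\le\mu k\sum_{i\in R}c_i^2$, which proves (a).

(b) With $t=|T_a|$, (1) gives $X_a(R)\le ct(r+1-t)\le r\lambda_rc$.

(c) For $i\in R$, let $v_i\in\{0,1\}^k$ be the indicator of $\{a:i\notin T_a\}$, and let $g$ be the mean of these vectors. Since $|T_a|=r(1-g_a)$, (1) gives
$$\sum_aX_a(i)\le kc+rc\,\langle v_i,\mathbf 1-g\rangle .$$
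So it suffices to find a mean $u$ of some of the $v_i$ with $\langle u,\mathbf 1-g\rangle\le\kappa_k$. Put $\gamma=2g-\mathbf 1$. Then $\langle g,\mathbf 1-g\rangle=(k-\|\gamma\|^2)/4$, so $u=g$ works unless $k$ is odd and $\|\gamma\|^2<1/k$.

In that case, $\alpha=-\langle\gamma,\mathbf 1\rangle$ satisfies $|\alpha|<1$, and $\langle g,\mathbf 1\rangle=(k-\alpha)/2$. Hence some $v_i$ have at most $(k-1)/2$ ones, and some have at least $(k+1)/2$. Let $u$ be the mean of the former and $u+d$ the mean of the latter. Then $g=u+\pi d$ for some $0<\pi<1$. Also $\|d\|^2\le k$ and $\delta=\langle d,\mathbf 1\rangle\ge1$.

Put $\beta=\langle\gamma,d\rangle/\delta$, so that $|\beta|<1$. We have $\pi\delta=\langle g-u,\mathbf 1\rangle\ge(1-\alpha)/2$ and $\langle d,\mathbf 1-g\rangle=\delta(1-\beta)/2$. Therefore
$$4\langle u,\mathbf 1-g\rangle\le k-\|\gamma\|^2-(1-\alpha)(1-\beta).$$
Let $x=\max(\alpha,0)$, $y=\max(\beta,0)$ and $z=-x\mathbf 1+yd/\delta$. Then $\langle\gamma,z\rangle=x^2+y^2$ and $\|z\|^2\le k(x^2+y^2)$, so $k\|\gamma\|^2\ge x^2+y^2$. It follows that
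$$k\|\gamma\|^2+k(1-\alpha)(1-\beta)\ge x^2+y^2+2(1-x)(1-y)=1+(1-x-y)^2\ge1.$$
Thus $\langle u,\mathbf 1-g\rangle\le(k-1/k)/4=\kappa_k$. □

By part (b), no clustering is frozen when all $|W_i|>\lambda_mkc$. This alone does not give connectivity. Take $m=3$, $k=2$, $c=1$, and four objects of types $\{1,2,3\}$, $\{1,2\}$, $\{1,3\}$, $\{2,3\}$. Every pivot set has size $3>\lambda_3kc$. The first object can form either cluster by itself. Yet it can never move, because the other three objects do not contain two disjoint covers. So some restriction on $m$ is needed in our first result, and $A$ cannot be $0$ in the second.

## 5 Pivot Movement above the Threshold

### 5.1 Releasing the Constraints One at a Time

We connect two clusterings by steering both to a common third one. Lemma 1 always supplies a constraint with many spare pivots. Once these are spread over the clusters, that constraint can be ignored, which frees further objects.

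**Lemma 2.** *Let a clustering $\mathcal{CL}$ have a certificate with pool $P$, and let $B\subseteq[m]$. There are sets $V_i\subseteq W_i$ and an enumeration $i_1,\dots,i_{m-|B|}$ of $[m]\setminus B$ such that:*

*(i) $V_i=P\cap W_i$ for $i\in B$;*

*(ii) $|W_i\setminus V_i|\le(r+3)kc_i/4$ for $i=i_r$;*

*(iii) any clustering with at least $c_i$ objects of $V_i$ in every cluster, for every $i$, is connected to $\mathcal{CL}$ by a path that moves each object at most once.*

*If all demands equal $c$, the lemma also holds with the bound $(\kappa_kr+k)c$ in (ii).*

**Proof:** We define an order in which objects are *released*. Let $X_a$ denote the unreleased part of $Cl_a$. First release $P$, define $V_i$ for $i\in B$ by (i), and set $R=[m]\setminus B$. While $r=|R|>0$, do the following.

1. Release objects until each $X_a$ is a minimal $R$-cover.
2. Choose $i=i_r\in R$ by Lemma 1(a), or by Lemma 1(c) for the alternative bound.
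3. Let $V_i$ be the released part of $W_i$, and delete $i$ from $R$.

Finally, release all remaining objects. Property (ii) holds by construction.

Given a target as in (iii), move each object to its target cluster at the moment of its release. At every stage, the constraints in $R$ are met by the unreleased objects. Each constraint $i\notin R$ is met by $V_i$, whose objects are already in their target clusters. □

**Lemma 3.** *Let $V_1,\dots,V_N\subseteq D$ satisfy $|V_j|\ge u_jkd_j$, where the $d_j$ are positive integers, $u_j\ge6$, and $\sum_je^{-15u_j/32}\le1/2$. Then a clustering with at least $d_j$ objects of each $V_j$ in each cluster exists, and can be found in deterministic polynomial time.*

**Proof:** Assign the objects independently and uniformly to $2k$ classes. Let $Z$ count the objects of $V_j$ in a given class, and put $\eta_j=e^{-15u_j/32}\le1/16$. Markov's inequality gives
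$$\Pr[Z\le d_j-1]\le16^{d_j-1}\,\mathbb E[16^{-Z}]\le16^{d_j-1}\eta_j^{d_j}\le\eta_j.$$
So the expected number of pairs (class, $j$) with too few objects is at most $k$. The conditional expectations are sums of binomial tails, so fixing the objects one at a time finds an outcome with at most $k$ such pairs. At least $k$ classes then meet all requirements. Use $k$ of them as clusters, and add the other objects to the first. □

In particular, a valid clustering exists whenever $|W_i|\ge\max(6,\frac{32}{15}\ln 2m)\,kc_i$ for all $i$.

**Theorem 2.** *Suppose that $|W_i|\ge(m/4+9)kc_i$ for all $i$, or that all demands equal $c$ and $|W_i|\ge\kappa_kmc+9kc$ for all $i$. Then any two valid clusterings are connected by at most $2n$ moves, which can be found in deterministic polynomial time.*

**Proof:** Apply Lemma 2 with $B=\emptyset$ to each clustering, regarded as its own certificate. Since $\kappa_k\ge2k/9$, either hypothesis gives
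$$|V_i|\ge\big(8+\tfrac29(m-r)\big)kc_i\qquad\text{for }i=i_r.$$
For the $2m$ sets so obtained, the sum in Lemma 3 is less than $2e^{-15/4}/(1-e^{-5/48})<0.48$. The clustering supplied by Lemma 3 is therefore within $n$ moves of each of the two given ones. □

### 5.2 Handling Constraints at the Threshold

Just above $\lambda_mkc$, counting guarantees only a single spare pivot. We show that exchanges then enlarge the pool until it carries a constant fraction of the total weight.

**Lemma 4.** *Let $m\ge5000$, let all demands equal $c$, and let all $|W_i|>\lambda_mkc$. Then every component has a certificate whose pool satisfies $w(P)\ge kcm^2/100$.*

**Proof:** Choose a certificate $(X_a)$ of the component that minimizes $\sum_aw(X_a)$, and put all objects of weight zero in its pool $P$. Minimality has the following consequence:
$$\text{if } Y\subseteq X_a,\ Q\subseteq P \text{ and } (X_a\setminus Y)\cup Q \text{ is a cover, then } w(Y)\le w(Q).\tag{2}$$
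In particular, $\mathit{tight}(x)\ne\emptyset$ for every $x\in X_a$. So each $X_a$ is $[m]$-critical, and Lemma 1(b) gives $w(P)>0$.

For $F\subseteq[m]$, let $Y_a(F)=\{x\in X_a:\mathit{tight}(x)\subseteq F\}$. Call $F$ *cheap* if
$$w(Y_a(F))\le c|F|m/10\qquad\text{for all }a.$$

Let $F$ be cheap, of size $f<m$, and put $R=[m]\setminus F$ and $r=m-f$. Each set $X_a\setminus Y_a(F)$ is $R$-critical. Lemma 1(b) and $\lambda_m\ge(m+2)/4$ give
$$P(R)>kc\left(\frac{r(m+2)}4-\frac{(r+1)^2}4-\frac{fm}{10}\right)=\frac{kc}4\left(f\Big(\frac{3m}5-f\Big)-1\right).\tag{3}$$
If $m/10\le f\le m/2$, the right side is at least $kc(m^2/20-1)/4\ge kcm^2/100$. It remains to find a cheap set whose size is in this range.

*Case 1: every pool object has weight at most $m/10$.* Let $F_0=\{i:P(i)>0\}$, which is nonempty, and let $F\subseteq F_0$. An object $x\in Y_a(F)$ can be replaced by one pool object from each $W_i$ with $i\in\mathit{tight}(x)$. By (2),
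$$w(x)\le|\mathit{tight}(x)|\,m/10.$$
Each $i\in F$ lies in $\mathit{tight}(x)$ for at most $c$ objects $x\in X_a$. Hence every subset of $F_0$ is cheap.

If $|F_0|\le m/2$, then (3) gives $P([m]\setminus F_0)>0$, contrary to the definition of $F_0$. So $F_0$ has a subset of size $\lfloor m/2\rfloor$, as required.

*Case 2: some $z\in P$ has $w(z)>m/10$.* Let $F$ be a subset of the type of $z$ of size $f=\min(w(z),\lfloor m/2\rfloor)$. Then $m/10\le f\le m/2$ and $w(z)\le3f$. We show that $F$ is cheap.

Fix $a$, and put $Y=Y_a(F)$ and $X^+=X_a\cup\{z\}$. Let $I=\{i:Y(i)>0\}$ and $e_i=X^+(i)-c$. For $i\in I$ we have $e_i\ge1$, because either $X_a(i)>c$, or $i\in F$ and then $z\in W_i$. By (2), every $Y'\subseteq Y$ with $Y'(i)\le e_i$ for all $i\in I$ has weight at most $w(z)$. In particular, so does every single object of $Y$.

Sample each object of $Y$ independently with probability $q=1/(c\sqrt m)$. A *conflict* is an index $i\in I$ together with a set of $e_i+1$ sampled objects of $W_i$. The expected number of conflicts is at most
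$$\sum_{i\in I}\binom{c+e_i}{e_i+1}q^{e_i+1}\le\sum_{i\in I}(cq)^{e_i+1}\le m\cdot\frac1m=1.$$
The first inequality holds because the binomial coefficient counts multisets of size $e_i+1$ on $c$ symbols.

Delete one object from each conflict. Each deletion loses weight at most $w(z)$, and the remaining sample has weight at most $w(z)$. Taking expectations gives $q\,w(Y)\le2w(z)$. Since $\sqrt m\ge60$,
$$w(Y)\le6cf\sqrt m\le cfm/10 .$$
So $F$ is cheap. □

**Theorem 3.** *Let $m\ge5000$, let all demands equal $c$, and let all $|W_i|>\lambda_mkc$. Then any two valid clusterings are connected.*

**Proof:** Let $s=\lfloor\lambda_mkc\rfloor+1$, so that $s\le(m/4+2)kc$. Take one of the two clusterings. Shrink each $W_i$ to size exactly $s$, keeping at least $c$ of its objects in every cluster. Every clustering valid for the shrunken instance is valid for the original one.

In the shrunken instance, walk to a clustering certified as in Lemma 4, and let $B=\{i:P(i)\ge kcm/200\}$. Then
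$$\frac{kcm^2}{100}\le w(P)\le|B|s+\frac{kcm^2}{200},$$
so $|B|\ge m/51$. Apply Lemma 2 with this $B$. For $i=i_r$ we have $r\le m-|B|$, and hence
$$|V_i|\ge\frac{(m+2)-(r+3)}4\,kc\ge\frac{|B|-1}4\,kc\ge\frac{m}{210}\,kc.$$
The final bound also holds for $i\in B$.

Do the same for the other clustering, with its own shrunken instance. Lemma 3 applies to the resulting $2m$ sets with $u_j=m/210$, because $2me^{-m/448}<1/2$ for $m\ge5000$. The clustering it supplies is connected to both of the given ones. □

Together with Theorem 1(a), this gives $\theta(m,k,c)=(m+2)kc/4$ for all $c$, all even $k$ and all even $m\ge5000$.

### 5.3 Handling Few Constraints

For small $m$, the slack is too small for Lemma 3. We use instead a bound, depending only on $m$, on the number of objects that must move simultaneously.

**Lemma 5.** *For every $m$ there is an integer $b$ with the following property. Consider partitions of $D$ into a given number of parts, with a prescribed lower bound on the intersection of each part with each $W_i$. Any two such partitions are joined by a sequence of such partitions in which each step relocates at most $b$ objects.*

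**Proof:** Let $M$ be the $m\times2^m$ incidence matrix of constraints and types, and let $L=\{(y,My):y\in\mathbb Z^{2^m}\}$. Write $u\sqsubseteq v$ if $u_jv_j\ge0$ and $|u_j|\le|v_j|$ for all $j$. Dickson's lemma states that every subset of $\mathbb N^N$ has finitely many minimal elements. Applied in each orthant, it shows that the set $\Gamma$ of $\sqsubseteq$-minimal nonzero vectors of $L$ is finite. By repeated subtraction, every $v\in L$ is a sum of *pieces* $u\in\Gamma$ with $u\sqsubseteq v$.

For each part $a$, let $v_a\in L$ record the change, from the first partition to the second, in its type counts and in its intersections with the $W_i$. Split each $v_a$ into pieces. Since $\sum_av_a=0$, the multiset of all pieces can be partitioned into minimal nonempty multisets with sum zero, which we call *blocks*. By Dickson's lemma again, only finitely many multisets over $\Gamma$ can be blocks.

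Apply the blocks one at a time, adding each piece to the part it came from. Every type count and every intersection size stays between its initial and final values, so the counts stay nonnegative and the lower bounds hold. A block preserves the total number of objects of each type. It can therefore be realized by relocating a number of objects bounded in terms of $m$. At the end all type counts are correct, and swaps of two objects of equal type complete the sequence. □

**Theorem 4.** *There is an absolute constant $A$ such that, if all demands equal $c$ and all $|W_i|>\lambda_mkc+A$, then any two valid clusterings are connected.*

**Proof:** By Theorem 3, it suffices to find a constant $A_m$ for each $m<5000$. Take $b$ from Lemma 5, and put $d=(m+1)b$ and $A_m=2^m(d+m)$.

We first show that every component has a certificate with $P(i)\ge d$ for all $i$. Choose a certificate of the component for which the values $P(i)$, sorted increasingly, form the lexicographically largest sequence. Renumber the constraints so that $P(1)\le\dots\le P(m)$, and suppose that $P(1)<d$.

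Let $r$ be the least index such that $r=m$ or $P(r+1)>P([r])+m$. Up to $j=r$, the quantity $P([j])+m$ at most doubles at each step. So $P(i)<A_m$ for $i\le r$, and
$$\sum_aX_a([r])>r\lambda_mkc\ge r\lambda_rkc.$$
By Lemma 1(b), some $X_a$ is not $[r]$-critical. It contains an object $x$ whose type meets $[r]$ while $\mathit{tight}(x)$ does not.

For each $j\in\mathit{tight}(x)$ we have $P(j)>P([r])$, so some pool object of $W_j$ has a type disjoint from $[r]$. Exchange $x$ for these objects, of which there are at most $m-1$. Each of $P(1),\dots,P(r)$ rises by $0$ or $1$, and at least one of them rises. The other values remain larger than the old $P(r)+1$. This contradicts the choice of the certificate.

Now take such a certificate in each of two components, and regard the pool as a $(k+1)$-st part with lower bounds $d$. Lemma 5 joins the two by a sequence of such certificates. It suffices to show that consecutive ones, $(X_a)$ and $(X'_a)$ with pools $P$ and $P'$, belong to the same component.

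The set $P\cap P'$ contains at least $mb$ objects of every $W_i$. So we can greedily choose disjoint sets $Q_x\subseteq P\cap P'$, one for each of the at most $b$ relocated objects $x$, such that each $Q_x$ has at most $m$ objects and meets every $W_i$. The sets
$$X''_a=(X_a\cap X'_a)\cup\bigcup_{x\in X_a\setminus X'_a}Q_x$$
form a certificate, which is obtained by an exchange from each of $(X_a)$ and $(X'_a)$. □

## 6 Pivot Movement below the Threshold

Above the threshold, the answer to PR is always yes. Slightly below it, frozen objects can be used to pad the pivot sets of a hard instance.

**Theorem 5.** *Fix $k\ge2$, $c\ge1$ and $0<\varepsilon<1$. PR is PSPACE-complete for instances in which all demands equal $c$ and all $|W_i|\ge\kappa_k(m-m^\varepsilon)c$.*

**Proof:** A path can be guessed one move at a time, so PR is in PSPACE by Savitch's theorem.

The following problem is PSPACE-complete [GKMP09]: given a 3-CNF formula and two satisfying assignments, decide whether they are joined by single-variable flips through satisfying assignments. We may assume that no clause contains complementary literals. Let $N\ge2$ be the total number of variables and clauses.

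Start with the frozen clustering $(K_1,\dots,K_k)$ of Theorem 1(b), with $m_0=N^{\lceil1/\varepsilon\rceil}$ constraints. Add one object for each literal, lying in none of these $m_0$ pivot sets. The original objects can still never move.

For a nonempty set $L$ of literals and $a\in\{1,2\}$, let $W(L,a)$ consist of $L$, of $c-1$ objects of $K_a$, and of all $K_{a'}$ with $a'\ne a$. With the original objects in place, the constraint for $W(L,a)$ holds exactly when cluster $a$ contains a literal of $L$. Add the pivot set $W(L,1)$ for each clause $L$, and $W(\{v,\bar v\},2)$ for each variable $v$.

The set $W(L,a)$ is at least as large as any original $W_i$ with $i\in T_a$. There are now $m=m_0+N$ constraints, and $N\le m^\varepsilon$. So all pivot sets have size at least $\kappa_km_0c\ge\kappa_k(m-m^\varepsilon)c$.

Encode an assignment by placing its true literals in cluster 1 and its false literals in cluster 2. To simulate a flip, move the formerly true literal to cluster 2 and then its complement to cluster 1. Both moves are valid, because every clause has a true literal on another variable.

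Conversely, along any valid path, the literals in cluster 1 form a consistent partial assignment, all of whose completions satisfy the formula. These completions form a subcube, and the subcubes of consecutive clusterings are nested. So the two given assignments are joined by flips. □

## 7 Discussion: Deadlock Resolution and Other Aggregates

**1. Deadlock resolution.** The second phase of the algorithm in [THLN01] jumps over invalid nodes by shifting objects around a cycle of clusters. More generally, call a step between valid clusterings an *$\ell$-jump* if each cluster receives at most $\ell$ new objects. Shifting $\ell$ objects along each edge of a cycle is an example. For fixed $\ell$, the threshold remains linear in $m$.

**Theorem 6.** *Let $k$ be even and let $m$ be a multiple of $2(\ell+1)$. There is an instance with all demands equal to $c$ and all $|W_i|=\big(\frac{m}{4(\ell+1)}+\frac12\big)kc$ in which two valid clusterings are not joined by $\ell$-jumps.*

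**Proof:** Write $m=2h(\ell+1)$, and name the pivot sets $W_{uv}$ and $W'_{uv}$ for $u\in[h]$ and $v\in[\ell+1]$. There are two colors of objects.

- A *red* object of kind $u$ lies in $W_{uv}$ for all $v$, and in all primed sets.
- A *blue* object of kind $(u,v)$ lies in $W'_{uv}$, and in $W_{u'v}$ for all $u'$.

Let $k/2$ red clusters each consist of $c$ red objects of every kind, and let $k/2$ blue clusters each consist of $c$ blue objects of every kind. This clustering is valid, and every pivot set has size $kc(h+1)/2$.

After an $\ell$-jump, a red cluster holds at most $\ell$ blue objects, so some index $v$ occurs in none of their kinds. The constraints $W_{uv}$ then force it to hold $c$ red objects of every kind. This uses up all the red objects. The primed constraints now force each blue cluster to hold $c$ blue objects of every kind, which uses up all the blue objects. So the description of the clustering is preserved, and the clustering with red and blue clusters interchanged cannot be reached. □

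**2. Summation constraints.** No constant factor of slack gives connectivity even for two summation constraints. Require each of two attributes to sum to at least $N$ in each of two clusters. Put $N$ objects with values $(1,N)$ in one cluster, and $N$ objects with values $(N,1)$ in the other. This clustering is frozen, although each attribute totals $(N+1)/2$ times what is required.

## 8 Conclusions

Under $m$ overlapping existential constraints with a common demand, pivot movement needs pivot sets about $m/4$ times larger than their total demand in the worst case, with a small correction for odd $k$. We determined the threshold exactly for $m\ge5000$ when $m$ and $k$ are both even or $m$ divides $k$, and within $9kc$ for all $m,k\ge2$.

We have not optimized the constant $5000$, and the example in Section 4 shows that Theorem 3 fails for $m=3$. It remains open whether the theorem holds for all $m\ge4$, and what the exact threshold is for unequal demands or for $\ell$-jumps.

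## References

[BCFN19] S. K. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. In *NeurIPS'19*.

[BKO24] P. Buys, R. J. Kang, and K. Ozeki. Reconfiguration of independent transversals. arXiv:2407.04367, 2024.

[BPRS13] B. Bollobás, D. Pritchard, T. Rothvoß, and A. Scott. Cover-decomposition and polychromatic numbers. *SIAM J. Discrete Math.*, 27, 2013.

[FHKS02] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 32, 2002.

[GKMP09] P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.*, 38, 2009.

[HKKPP20] F. Hof, W. Kern, S. Kurz, K. Pashkovich, and D. Paulusma. Simple games versus weighted voting games: bounding the critical threshold value. *Social Choice and Welfare*, 54, 2020.

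[SS03] F. Santos and B. Sturmfels. Higher Lawrence configurations. *J. Combin. Theory Ser. A*, 103, 2003.

[THLN01] A. K. H. Tung, J. Han, L. V. S. Lakshmanan, and R. T. Ng. Constraint-based clustering in large databases. In *ICDT'01*.

[Val82] L. G. Valiant. A scheme for fast parallel communication. *SIAM J. Comput.*, 11, 1982.

[Wdo25] R. Wdowinski. Hall's theorem for reconfigurations and higher dimensional topological connectedness. arXiv:2511.04863, 2025.
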